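# Exact Sampling Threshold for Ensemble Filters of Linear Stochastic Systems with Poisson-Sampled Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ensemble filter with perturbed observations for a linear Gaussian system of any dimension, controllable from its noise and observed at the arrivals of a Poisson process of rate $\lambda$. Let $\alpha$ be the largest real part of an eigenvalue of the drift matrix. For $M\ge2$ particles drawn from the prior, we prove that the bias of the empirical covariance is $O(1/M)$ uniformly in time if and only if the system is detectable and $\lambda>2\alpha$. Otherwise the bias diverges for every $M$. For large $M$, the same criterion governs the mean square distance between the empirical and optimal means. Above the threshold, the two errors share a leading term, which we compute. For detectable systems and large $M$, the errors normalized by the optimal covariance are $O(M^{-1/2})$ uniformly in time at every rate $\lambda>0$.

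## 1. Introduction

Estimating the state of a dynamical system from noisy data is a basic task in control. For linear Gaussian models it is solved by the filter of Kalman and Bucy (1961). Ensemble filters (Evensen, 1994; Burgers et al., 1998) replace its Riccati equation with the empirical covariance of interacting particles. Since the particles receive new sampling errors at every step, one needs to know whether these errors accumulate.

For continuous observations, time-uniform estimates were obtained by Del Moral and Tugaut (2018) and are surveyed by Bishop and Del Moral (2023). In discrete time, Del Moral and Horton (2023) treat scalar systems. Del Moral et al. (2026) obtain bias $O(1/M)$ and fluctuations $O(M^{-1/2})$ for multivariate time-invariant systems, and Cheng et al. (2026) treat square-root filters without process noise. In all these works the optimal covariance is deterministic and bounded.

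This changes when measurements arrive at random times, because the optimal covariance can then have an unbounded mean (Sinopoli et al., 2004). Poisson sampling is studied by Micheli and Jordan (2002), by Tanwani and Yufereva (2020), and in the preprint hal-04798886. Thresholds depending only on the most unstable eigenvalue are known when the sensor transmits a full state estimate (Xu and Hespanha, 2005) and for dithered sampling with erasures (Park and Sahai, 2013). These results do not concern ensembles.

The closest work is that of Tanwani and Yufereva (2024), who proposed the filter studied here. For scalar systems, their main theorem states that

$$
\limsup_{t\to\infty}|\mathsf EP_t-\mathsf EQ^M_t|\le\frac{G^2+\lambda V/C^2}{M(\lambda(1-\bar\gamma^2)-2A)}\qquad\text{if }\lambda>\frac{2A}{1-\bar\gamma^2}. \tag{1}
$$

Here $P_t$ and $Q_t^M$ are the optimal and empirical covariances, and $\bar\gamma\in(0,1)$ depends on the model, on $\lambda$ and $M$, and on the initial data. The theorem also states that the expected means agree in the limit $t,M\to\infty$. Higher dimensions and the correct condition on $\lambda$ are left open.

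We settle both questions under the same standing assumption of controllability. For particles drawn from the prior, we find the necessary and sufficient condition in every dimension and identify the coefficient of $1/M$. For detectable systems and large $M$, we also find the critical rate for each moment of order at least one, and show that normalized errors have no critical rate. Our upper bounds extend to any nondegenerate deterministic initial ensemble, up to an exponentially decaying term.

The proof of (1) interchanges expectation with the nonlinear Riccati term, and its constant is too small in general (Appendix D). We therefore use a different argument. We condition on the sampling times, estimate relative errors, and average over the sampling times only at the end.

## 2. Problem Setup

We write $\preceq$ for the order of symmetric matrices, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The constant $c$ may change from line to line and never depends on time or on $M$.

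### 2.1. System class

The state $x_t\in\mathbb R^n$ satisfies

$$
dx_t=Ax_t\,dt+G\,d\omega_t,\qquad x_0\sim\mathcal N(\widehat X_0,P_0),\quad P_0\succ0,
$$

where $\omega$ is a standard Wiener process. **Throughout, $(A,G)$ is controllable.** Hence

$$
W(s):=\int_0^se^{Au}GG^\top e^{A^\top u}\,du\succ0\qquad(s>0).
$$

Let $\alpha$ be the largest real part of an eigenvalue of $A$.

### 2.2. Measurement process

Let $N_t$ be a Poisson process of rate $\lambda>0$ with arrival times $\tau_1<\tau_2<\cdots$, and put $\tau_0=0$. The observations are

$$
y_{\tau_i}=Cx_{\tau_i}+\nu_{\tau_i},\qquad i\ge1,
$$

with i.i.d. noises of law $\mathcal N(0,V)$, $V\succ0$. The objects $x_0,\omega,\nu,N$ are independent. We write $\mathsf E_N$ for expectation conditional on all the sampling times. The pair $(A,C)$ is *detectable* if $Cv\ne0$ for every complex eigenvector $v$ of $A$ whose eigenvalue has nonnegative real part.

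### 2.3. Optimal filter

Put $K(Q):=QC^\top(CQC^\top+V)^{-1}$ and $K_t:=K(P_t)$. Coefficients of $dN_t$ are always evaluated just before the jump. The conditional law of $x_t$ given the observations is $\mathcal N(\widehat X_t,P_t)$, where (Jazwinski, 2007, Thm. 7.1)

$$
\begin{aligned}
d\widehat X_t&=A\widehat X_t\,dt+K_t(y_t-C\widehat X_t)\,dN_t,\\
dP_t&=(AP_t+P_tA^\top+GG^\top)\,dt-K_tCP_t\,dN_t.
\end{aligned}
$$

## 3. Ensemble Filters and Main Results

### 3.1. Ensemble filters

The filter of Tanwani and Yufereva (2024) consists of $M\ge2$ particles

$$
dS^\ell_t=AS_t^\ell\,dt+G\,d\omega^\ell_t+K(Q^M_t)(y_t-CS_t^\ell-\nu_t^\ell)\,dN_t,
$$

where $\omega^\ell,\nu^\ell$ are independent copies of $\omega,\nu$, and

$$
\widehat S^M_t=\frac1M\sum_{\ell=1}^MS_t^\ell,\qquad Q_t^M=\frac1M\sum_{\ell=1}^M(S_t^\ell-\widehat S_t^M)(S_t^\ell-\widehat S_t^M)^\top.
$$

Put $D_t:=\widehat S_t^M-\widehat X_t$. We consider two kinds of initial ensemble.

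- It is *matched* if the $S_0^\ell$ are i.i.d. $\mathcal N(\widehat X_0,P_0)$ and independent of everything else.
- It is *deterministic* if the $S_0^\ell$ are fixed points with $Q_0^M\succ0$.

### 3.2. Convergence results

The leading term of the error is given by a process $B_t$ that does not depend on $M$. It starts at $B_0=P_0$ and satisfies $\dot B=AB+BA^\top+GG^\top$ between samples. At a sampling time it jumps to

$$
B_t^+=(I-K_tC)\big(B_t+K_tCP_t+\operatorname{tr}(K_tC)P_t\big)(I-K_tC)^\top+K_tVK_t^\top, \tag{2}
$$

with the right side evaluated before the jump.

**Theorem 1.** *Let the initial ensemble be matched.*

*(a) Suppose that $(A,C)$ is detectable and $\lambda>2\alpha$. Then, for all $t\ge0$ and all $M\ge2$,*

$$
\frac{1}{M+1}\,\mathsf EP_t\preceq\mathsf EP_t-\mathsf EQ_t^M\preceq\frac cM\,I. \tag{3}
$$

*Moreover, $\sup_t\|\mathsf EB_t\|<\infty$, and there is $M_0$ such that for $M\ge M_0$ and $t\ge0$,*

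$$
\Big\|\mathsf EP_t-\mathsf EQ_t^M-\frac{\mathsf EB_t}M\Big\|+\Big\|\mathsf E[D_tD_t^\top]-\frac{\mathsf EB_t}M\Big\|\le\frac c{M^{3/2}}. \tag{4}
$$

*(b) Suppose that $(A,C)$ is not detectable or that $\lambda\le2\alpha$. Then, for every $M\ge2$, both $\|\mathsf EP_t-\mathsf EQ^M_t\|$ and $\mathsf E|D_t|^2$ tend to infinity as $t\to\infty$.*

For a detectable system, the divergence in (b) comes from the size of $P_t$. The relative accuracy of the ensemble survives at every sampling rate.

**Theorem 2.** *Let the initial ensemble be matched, let $(A,C)$ be detectable, and let $q\ge1$ and $\lambda>0$. There are $c$ and $M_0$ with the following properties.*

*(a) For $M\ge M_0$ and $t\ge0$,*

$$
\mathsf E\big\|P_t^{-1/2}Q_t^MP_t^{-1/2}-I\big\|^q+\mathsf E\big|P_t^{-1/2}D_t\big|^q\le cM^{-q/2}.
$$

*(b) If $\lambda>q\alpha$, then $\mathsf E|D_t|^q\le cM^{-q/2}$ for $M\ge M_0$ and $t\ge0$. If $\lambda\le q\alpha$, then $\mathsf E|D_t|^q\to\infty$ as $t\to\infty$ for every $M\ge2$. The same statements hold for $\mathsf E\|Q_t^M-P_t\|^q$ with $2q\alpha$ in place of $q\alpha$.*

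**Theorem 3.** *Let the initial ensemble be deterministic and let $(A,C)$ be detectable. Under the same conditions on $\lambda$ and $M$ as above, the bound $\|\mathsf EP_t-\mathsf EQ_t^M\|\le c/M$, the bound (4), and the upper bounds of Theorem 2 hold up to an additive term that decays exponentially in $t$. Only this term depends on the initial ensemble. Moreover, if $\lambda>\alpha$, there is $M_0$ such that for each fixed $M\ge M_0$,*

$$
|\mathsf E\widehat S_t^M-\mathsf E\widehat X_t|\to0\quad\text{exponentially as }t\to\infty.
$$

The number $M_0$ depends on the system and on $q$, and we do not compute it. It can be chosen uniformly for $\lambda$ in compact subsets of $(0,\infty)$, so it stays bounded as $\lambda$ approaches a positive threshold.

### 3.3. Examples

**Scalar systems.** Let $n=1$ and $C\ne0$. For a matched ensemble, Proposition 6 below gives

$$
\frac{P_t}{M+1}\le P_t-\mathsf E_NQ_t^M\le\frac{5P_t}M
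$$

for all parameter values and all $M\ge2$. For either initialization, Section 4.5 yields

$$
\limsup_{t\to\infty}|\mathsf EP_t-\mathsf EQ_t^M|\le\frac{G^2+5\lambda V/C^2}{M(\lambda-2A)}\qquad\text{whenever }\lambda>2A. \tag{5}
$$

**An academic example.** Tanwani and Yufereva (2024) simulate the system

$$
A=\begin{bmatrix}0&3&1\\2&-2&1\\-2&1&-3\end{bmatrix},\qquad C=\begin{bmatrix}1&-1&2\\1&0&1\end{bmatrix},\qquad G=\frac12\begin{bmatrix}1\\1\\1\end{bmatrix},
$$

which their theorem does not cover. It is controllable and observable, and the characteristic polynomial of $A$ is $(s+2)(s^2+3s-5)$. The critical rate in Theorem 1 is therefore exactly $\sqrt{29}-3\approx2.385$, for every $V\succ0$.

## 4. Convergence of Ensemble Filters

In Sections 4.1–4.4 the sampling times are fixed. Detectability and the Poisson law enter only in Section 4.5.

### 4.1. Evolution of empirical mean and covariance

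Fix $t>0$, which is almost surely not a sampling time. Up to time $t$ the filters perform $2N_t+1$ steps, which alternate between *flows* and *jumps*. A subscript $k$ denotes the value after $k$ steps, and we drop the superscript $M$. For step $k$ and $Q\succeq0$, define:

| Step | $L(Q)$ | $\Theta(Q)$ | $J(Q)$ |
|---|---|---|---|
| flow of duration $s$ | $e^{As}$ | $W(s)$ | $0$ |
| jump | $I-K(Q)C$ | $K(Q)VK(Q)^\top$ | $(K(Q)-K(P_{k-1}))\Sigma^{1/2}$ |

Here $\Sigma=CP_{k-1}C^\top+V$. With $\Psi(Q):=L(Q)QL(Q)^\top+\Theta(Q)$, we have $P_k=\Psi(P_{k-1})$.

Let $O$ be an $M\times(M-1)$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)^\top$. Put $Z_k=M^{-1/2}[S_k^1\cdots S_k^M]O$. Then $Q_k=Z_kZ_k^\top$, and the particle equations give

$$
\begin{aligned}
Z_k&=L(Q_{k-1})Z_{k-1}+M^{-1/2}\,\Xi_k,\\
D_k&=L(Q_{k-1})D_{k-1}+M^{-1/2}\xi_k+J(Q_{k-1})\iota_k.
\end{aligned} \tag{6}
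$$

The terms $\Xi_k$ and $\xi_k$ are the components of the particle noises along $O$ and along $M^{-1/2}(1,\dots,1)^\top$. At a jump, $\iota_k=\Sigma^{-1/2}(y-C\widehat X_{k-1})$ is the normalized innovation of the optimal filter.

Let $\mathcal F_k$ be generated by the sampling times, the initial ensemble, and the observations and particle noises of the first $k$ steps. Given $\mathcal F_{k-1}$, the vector $\xi_k$ and the $M-1$ columns of $\Xi_k$ are i.i.d. $\mathcal N(0,\Theta(Q_{k-1}))$, and $\iota_k$ is standard Gaussian and independent of them. This is the noncentral Wishart representation used by Del Moral and Horton (2023) and Del Moral et al. (2026).

For $P,Q\succ0$, let $\rho(Q,P)$ be the least $\rho\ge1$ with $\rho^{-1}P\preceq Q\preceq\rho P$. Its logarithm is the Thompson metric. Contraction of Riccati maps in such metrics goes back to Bougerol (1993) and Liverani and Wojtkowski (1994). For a jump, put $\gamma_k=1$. For a flow, let $\gamma_k\in(0,1)$ be the least number with

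$$
e^{As}P_{k-1}e^{A^\top s}\preceq\gamma_kP_k.
$$

The next two lemmas are proved in Appendices A and B.

**Lemma 4.** *Let $P=P_{k-1}$, $Q\succ0$, $\rho=\rho(Q,P)$ and $\bar\rho=1+\gamma_k(\rho-1)$.*

1. *For $X,Y\succeq0$, we have $\Psi(X)\preceq L(Y)XL(Y)^\top+\Theta(Y)$. The maps $\Psi$ and $X\mapsto\Psi(X^{-1})^{-1}$ are increasing and concave.*
2. *For $a\ge1$, we have $\Psi(aP)\preceq(1+\gamma_k(a-1))P_k$. The reverse inequality holds for $0<a\le1$. Moreover, $\rho(\Psi(Q),P_k)\le\bar\rho$.*
3. *For every vector $x$, we have $\bar\rho\,|\Psi(Q)^{-1/2}L(Q)x|^2\le\gamma_k\,\rho\,|Q^{-1/2}x|^2$.*
4. *At a jump, $J(Q)=L(Q)(Q-P)C^\top\Sigma^{-1/2}$. At every step,*
$$
\bar\rho^{1/2}\|\Psi(Q)^{-1/2}J(Q)\|\le\bar\rho-1,\qquad\Psi(Q)-P_k=L(Q)(Q-P)L(P)^\top.
$$

**Lemma 5.** *Let $M\ge n+5$, $\kappa=1-\frac{n-1}{M-3}$ and $\sigma=1-\frac{n+4}M$. Let $Z$ be a fixed $n\times(M-1)$ matrix, let $\Xi$ have i.i.d. $\mathcal N(0,\Theta)$ columns, and suppose that $\bar Q:=ZZ^\top+\Theta\succ0$. Then $Q':=(Z+M^{-1/2}\Xi)(Z+M^{-1/2}\Xi)^\top$ is almost surely invertible, and:*

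1. *$\mathsf E[Q'^{-1}]\preceq(\kappa ZZ^\top+\sigma\Theta)^{-1}$.*
2. *For $q\ge1$ there are $c,M_1$, depending only on $n,q$, such that $\mathsf E(\rho(Q',\bar Q)-1)^q\le cM^{-q/2}$ for $M\ge M_1$.*

By induction, all the $Q_k$ are almost surely invertible when $M\ge n+5$. Whenever $Q_k$ is invertible, put

$$
\rho_k=\rho(Q_k,P_k),\qquad\delta_k=\rho_k-1,\qquad\eta_k=\rho_k^{1/2}|Q_k^{-1/2}D_k|.
$$

Then

$$
\|P_k^{-1/2}Q_kP_k^{-1/2}-I\|\le\delta_k,\qquad|P_k^{-1/2}D_k|\le\eta_k. \tag{7}
$$

The weight $\rho_k^{1/2}$ is chosen in view of Lemma 4(3): it gives $\eta_k$ a contraction factor that does not depend on the particles. To treat both initializations together, let $h=0$ for a matched ensemble and $h=\rho_0+\eta_0\ge1$ for a deterministic one.

### 4.2. Convergence of expected covariance

Put $\pi_k=\gamma_1\cdots\gamma_k$ and $\Lambda_k=\sum_{j=0}^{k-1}\gamma_{j+1}\cdots\gamma_k$. Thus $\pi_0=1$, $\Lambda_0=0$ and $\Lambda_k=\gamma_k(1+\Lambda_{k-1})$.

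**Proposition 6.** *For every $M\ge2$ and every $k$,*

$$
\Big(\frac1{M+1}-h\pi_k\Big)P_k\preceq P_k-\mathsf E_NQ_k\preceq\Big(\frac{n+4+(n-1)\Lambda_k}M+h\pi_k\Big)P_k.
$$

We apply Jensen's inequality to both $Q_k$ and $Q_k^{-1}$. Bishop and Del Moral (2019) use such a pair of comparisons for Riccati diffusions.

*Proof.* Let $a=M/(M+1)$ and $Q=Q_{k-1}$. We claim that

$$
\mathsf E[Q_k\mid\mathcal F_{k-1}]=\Psi(Q)-\tfrac1M\Theta(Q)\preceq a\Psi(Q/a). \tag{8}
$$

The equality follows from (6). For a flow, the inequality reduces to $1-1/M\le a$. For a jump, we may assume $Q\succ0$ by continuity. After congruence by $Q^{-1/2}$, both sides are functions of $Q^{1/2}C^\top V^{-1}CQ^{1/2}$, and the claim becomes

$$
\frac{1+(1-1/M)x}{(1+x)^2}\le\frac a{a+x}\qquad(x\ge0).
$$

On clearing denominators, the constant and linear terms agree, and the quadratic coefficients are $1-1/M\le a$. This proves (8).

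We have $\mathsf EQ_0\preceq(a+h)P_0$. By (8), Jensen's inequality and Lemma 4(2), induction gives $\mathsf E_NQ_k\preceq(a+h\pi_k)P_k$. This is the left inequality.

The right inequality is trivial for $M\le n+4$, so let $M\ge n+5$. Lemma 5(1) and Lemma 4(1) give

$$
\mathsf E[Q_k^{-1}\mid\mathcal F_{k-1}]\preceq\big(\kappa L(Q)QL(Q)^\top+\sigma\Theta(Q)\big)^{-1}\preceq\sigma^{-1}\Psi(\kappa Q/\sigma)^{-1}.
$$

The last expression is increasing and concave in $Q^{-1}$. Suppose that $\mathsf E_NQ_{k-1}^{-1}\preceq(\sigma b_{k-1}P_{k-1})^{-1}$ with $0<b_{k-1}\le1$. Then Jensen's inequality and Lemma 4(2) give

$$
\mathsf E_NQ_k^{-1}\preceq\sigma^{-1}\Psi(\kappa b_{k-1}P_{k-1})^{-1}\preceq(\sigma b_kP_k)^{-1},\qquad b_k:=1-\gamma_k(1-\kappa b_{k-1}).
$$

The induction starts with $b_0=1$ in the matched case, by Lemma 5 with $Z=0$, and with $b_0=1/\rho_0$ in the deterministic case. The recursion implies $1-b_k\le(1-\kappa)\Lambda_k+h\pi_k$. Finally,

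$$
\mathsf E_NQ_k\succeq(\mathsf E_NQ_k^{-1})^{-1}\succeq\sigma b_kP_k.
$$

Since $1-\sigma b_k=(1-\sigma)+\sigma(1-b_k)$ and $\sigma(1-\kappa)\le(n-1)/M$, the result follows. ∎

### 4.3. Convergence of the normalized errors

Fix $z>1$, to be chosen in Section 4.5, and put

$$
\Gamma_k=\max_{0\le j\le k}z^{k-j}(\gamma_{j+1}\cdots\gamma_k)^{1/4},\qquad\epsilon_k=M^{-1/2}+hz^{-k/2}.
$$

Then $\Gamma_k\ge1$, and

$$
z\gamma_k^{1/4}\Gamma_{k-1}\le\Gamma_k,\qquad\Lambda_k\le\frac{\Gamma_k}{z-1},\qquad\pi_k^{1/4}\le z^{-k}\Gamma_k,\qquad\epsilon_{k-1}\le z^{1/2}\epsilon_k. \tag{9}
$$

We shall use the following comparison several times. Let $m\ge1$, $0<f_{k-1}\le z^{m/2}f_k$, $a_k\ge0$ and $a_0\le f_0$. Then

$$
a_k\le z^{1/4}\gamma_k^{m/4}a_{k-1}+f_k\Gamma_k^m\ \text{ for all }k\ge1\quad\Longrightarrow\quad a_k\le\frac{f_k\Gamma_k^m}{1-z^{-1/4}}. \tag{10}
$$

Indeed, by (9), the ratios $\tilde a_k=a_k/(f_k\Gamma_k^m)$ satisfy $\tilde a_k\le z^{-1/4}\tilde a_{k-1}+1$.

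Write $\|Y\|_q=(\mathsf E_N|Y|^q)^{1/q}$.

**Proposition 7.** *For $q\ge1$ there are $c,M_0$, depending only on $n,q,z$, such that for $M\ge M_0$ and every $k$,*

$$
\|\delta_k\|_q+\|\eta_k\|_q\le c\,\epsilon_k\Gamma_k.
$$

*Proof.* Put $\bar Q_k=\Psi(Q_{k-1})$, $\chi_k=\rho(Q_k,\bar Q_k)$ and $\bar\delta_k=\gamma_k\delta_{k-1}$. By Lemma 5(2), we can choose $M_0$ so that $\mathsf E[\chi_k^q\mid\mathcal F_{k-1}]\le z^{q/4}$ for $M\ge M_0$.

For $k=0$, the claim is immediate in the deterministic case. In the matched case it follows from Lemma 5(2) and from $\eta_0\le\rho_0|P_0^{-1/2}D_0|$, where $D_0\sim\mathcal N(0,P_0/M)$ is independent of $\rho_0$.

Lemma 4(2) gives $\rho_k\le\chi_k(1+\bar\delta_k)$, that is, $\delta_k\le\chi_k\bar\delta_k+\chi_k-1$. Therefore

$$
\|\delta_k\|_q\le z^{1/4}\gamma_k\|\delta_{k-1}\|_q+cM^{-1/2}.
$$

Now (10) with $m=1$ proves the bound on $\delta_k$. By (9), also $\|\bar\delta_k\|_q\le c\epsilon_k\Gamma_k$.

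Next, $\eta_k\le\chi_k(1+\bar\delta_k)^{1/2}|\bar Q_k^{-1/2}D_k|$. Inserting (6) and using Lemma 4(3) gives

$$
\eta_k\le\chi_k\big(\gamma_k^{1/2}\eta_{k-1}+|\zeta_k|\big), \tag{11}
$$

where $\zeta_k=(1+\bar\delta_k)^{1/2}\bar Q_k^{-1/2}(M^{-1/2}\xi_k+J(Q_{k-1})\iota_k)$. Given $\mathcal F_{k-1}$, this vector is centered Gaussian and independent of $\chi_k$. By $\Theta(Q_{k-1})\preceq\bar Q_k$ and Lemma 4(4), its covariance is at most $((1+\bar\delta_k)/M+\bar\delta_k^2)I$. Hence

$$
\|\eta_k\|_q\le z^{1/4}\gamma_k^{1/2}\|\eta_{k-1}\|_q+c\big(M^{-1/2}+\|\bar\delta_k\|_q\big),
$$

and (10) applies again. ∎

### 4.4. Leading term of the error

For a single update, expansions in $1/M$ appear in van Leeuwen (1999), Furrer and Bengtsson (2007), and Sacher and Bartello (2008). We need to control the remainder over arbitrarily many steps.

**Proposition 8.** *We have $P_k\preceq B_k\preceq(1+(n+1)\Lambda_k)P_k$. There are $c,M_0$, depending only on $n,z$, such that for $M\ge M_0$ both $T_k=M(P_k-\mathsf E_NQ_k)$ and $T_k=M\mathsf E_N[D_kD_k^\top]$ satisfy*

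$$
\|P_k^{-1/2}(T_k-B_k)P_k^{-1/2}\|\le cM(\epsilon_k^3+\epsilon_k^4)\Gamma_k^4.
$$

*Proof.* After step $k$, use the coordinates $P_k^{-1/2}x$, so that every $P_k$ becomes $I$. Write $\mathcal E_k=Q_k-I$ and $\mathcal E=\mathcal E_{k-1}$. Let $L,\Theta$ be the values of the step maps at $P_{k-1}$, and let $\tilde L,\tilde\Theta,\tilde J$ be their values at $Q_{k-1}$. Put $H=C^\top\Sigma^{-1}C$ at a jump and $H=0$ at a flow. Then

$$
0\preceq H\preceq I,\qquad\|L\|^2\le\gamma_k,\qquad LL^\top+\Theta=I,
$$

and the definition of $B$ reads

$$
B_k=L\big(B_{k-1}+H+\operatorname{tr}(H)I\big)L^\top+\Theta,\qquad B_0=I. \tag{12}
$$

Thus $B_k\succeq I$ and $\|B_k-I\|\le\gamma_k(\|B_{k-1}-I\|+n+1)$, which proves the first assertion.

*One-step expansions.* By Lemma 4(2) and (4), $\|\tilde J\|\le\bar\delta_k$. At a jump,

$$
\tilde L-L=-\tilde J\Sigma^{-1/2}C=-\tilde L\mathcal EH,\qquad K(Q_{k-1})V^{1/2}=K(P_{k-1})V^{1/2}+\tilde J\Sigma^{-1/2}V^{1/2}.
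$$

The matrices $\Sigma^{-1/2}C$, $\Sigma^{-1/2}V^{1/2}$ and $K(P_{k-1})V^{1/2}$ have norm at most one. Also $\bar Q_k-I=\tilde L\mathcal EL^\top$ and $\tilde J\tilde J^\top=\tilde L\mathcal EH\mathcal E\tilde L^\top$. It follows that

$$
\begin{aligned}
\tilde L&=L+O(\bar\delta_k),\qquad\tilde\Theta=\Theta+O(\bar\delta_k+\bar\delta_k^2),\\
\bar Q_k-I&=L\mathcal EL^\top+O(\bar\delta_k^2),\\
\bar Q_k-I&=L(\mathcal E-\mathcal EH\mathcal E)L^\top+O(\bar\delta_k^3),\\
\tilde J\tilde J^\top&=L\mathcal EH\mathcal EL^\top+O(\bar\delta_k^3+\bar\delta_k^4).
\end{aligned} \tag{13}
$$

These bounds have absolute constants and hold for all values of $\bar\delta_k$. At a flow they hold with zero remainders.

Put $u_k=M^{-1/2}+\bar\delta_k+\gamma_k^{1/2}\eta_{k-1}$, and let $\mathcal R$ denote any term of norm at most $cM(u_k^3+u_k^4)$. Since $Mu_k^2\ge1$, each of $u_k,\dots,u_k^4$ is such a term. By Proposition 7 with $q=4$ and by (9),

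$$
\mathsf E_N\|\mathcal R\|\le cf_k\Gamma_k^4,\qquad f_k:=M(\epsilon_k^3+\epsilon_k^4),
$$

and $f_{k-1}\le z^2f_k$. From (6), (8) and (13) we obtain

$$
\begin{aligned}
\mathsf E[-M\mathcal E_k\mid\mathcal F_{k-1}]&=L(-M\mathcal E+M\mathcal EH\mathcal E)L^\top+\Theta+\mathcal R,\\
\mathsf E[MD_kD_k^\top\mid\mathcal F_{k-1}]&=L(MD_{k-1}D_{k-1}^\top+M\mathcal EH\mathcal E)L^\top+\Theta+\mathcal R.
\end{aligned} \tag{14}
$$

*Second moments of $\mathcal E_k$.* Let $X$ be symmetric with $\|X\|_F\le1$. Then $X'=L^\top XL$ satisfies $\|X'\|_F\le\gamma_k$. By (8) and (13), the mean of $\operatorname{tr}(X\mathcal E_k)$ given $\mathcal F_{k-1}$ is $\operatorname{tr}(X'\mathcal E)+O(u_k^2)$, and $\operatorname{tr}(X'\mathcal E)=O(u_k)$. By the variance formula for Gaussian quadratic forms, $M$ times its conditional variance is

$$
4\operatorname{tr}\big(X(\bar Q_k-\tilde\Theta)X\tilde\Theta\big)+2\big(1-\tfrac1M\big)\operatorname{tr}\big((X\tilde\Theta)^2\big).
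$$

By (13) and $\Theta=I-LL^\top$, this equals $2\|X\|_F^2-2\|X'\|_F^2+\mathcal R$. Consequently,

$$
v_k:=\sup_{X=X^\top,\ \|X\|_F\le1}\Big|M\mathsf E_N\big[(\operatorname{tr}X\mathcal E_k)^2\big]-2\|X\|_F^2\Big|
$$

satisfies $v_k\le\gamma_k^2v_{k-1}+cf_k\Gamma_k^4$.

In the matched case $MQ_0$ is Wishart with $M-1$ degrees of freedom, so $v_0\le c/M$. In the deterministic case $v_0\le cMh^2$. In both cases $v_0\le cf_0$, and (10) with $m=4$ gives $v_k\le cf_k\Gamma_k^4$.

By polarization, $M\mathsf E_N[\mathcal E_{ij}\mathcal E_{i'j'}]$ differs from $I_{ii'}I_{jj'}+I_{ij'}I_{ji'}$ by at most $cv_{k-1}$. Hence, at a jump,

$$
\|M\mathsf E_N[\mathcal EH\mathcal E]-H-\operatorname{tr}(H)I\|\le cv_{k-1}\le cf_k\Gamma_k^4.
$$

At a flow the left side is zero.

*Conclusion.* Take expectations in (14) and subtract (12). For either choice of $T_k$,

$$
\|T_k-B_k\|\le\gamma_k\|T_{k-1}-B_{k-1}\|+cf_k\Gamma_k^4.
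$$

The initial difference is zero in the matched case and at most $cf_0$ in the deterministic case. Now apply (10). ∎

### 4.5. Averaging over the sampling times

Write $\Gamma(t)=\Gamma_{2N_t+1}$. The next lemma is proved in Appendix C.

**Lemma 9.**

1. *Let $(A,C)$ be detectable and $m\ge1$. There is $z>1$, which can be chosen uniformly for $\lambda$ in compact subsets of $(0,\infty)$, such that for every $r\ge0$ with $\lambda>2r\alpha$,*
$$
\sup_t\mathsf E\big[(1+\|P_t\|)^r\,\Gamma(t)^m\big]<\infty.
$$
*If a factor $w^{N_t}$ with $0<w<1$ is inserted, the expectation decays exponentially in $t$.*
2. *Let $r>0$. If $(A,C)$ is not detectable or $\lambda\le2r\alpha$, then $\mathsf E\|P_t\|^r\to\infty$ as $t\to\infty$.*

Below, the propositions are applied with $k=2N_t+1$.

**Upper bounds in Theorems 1 and 2.** Here $h=0$. Proposition 6, together with (9) and Lemma 9(1) for $r=m=1$, gives (3). Proposition 8 and Lemma 9(1) for $(r,m)=(1,4)$ give (4) and the boundedness of $\mathsf EB_t$.

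By (7), $|D_k|\le\|P_k\|^{1/2}\eta_k$ and $\|Q_k-P_k\|\le\|P_k\|\delta_k$. The upper bounds of Theorem 2 therefore follow from (7), Proposition 7 and Lemma 9(1), with $m=q$ and $r=0$, $q/2$ and $q$ respectively. In each case $M_0$ depends only on $n,q,z$, which proves its local uniformity in $\lambda$.

**Divergence in Theorems 1 and 2.** Proposition 6 and Jensen's inequality give

$$
\|\mathsf EP_t-\mathsf EQ_t^M\|\ge\frac{\mathsf E\|P_t\|}{n(M+1)},\qquad\mathsf E\|Q_t^M-P_t\|^q\ge\frac{\mathsf E\|P_t\|^q}{(M+1)^q}.
$$

For the mean, condition on the sampling times, the observations and the whole sequence $(Z_k)$. This fixes all the gains. The initial empirical mean and the averages of the particle noises $\omega^\ell,\nu^\ell$ are independent of these data. Thus $D_k$ is conditionally Gaussian with covariance $\tilde P_k/M$, where $\tilde P_0=P_0$ and

$$
\tilde P_k=L(Q_{k-1})\tilde P_{k-1}L(Q_{k-1})^\top+\Theta(Q_{k-1}).
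$$

Lemma 4(1) gives $\tilde P_k\succeq P_k$ by induction. Project $D_k$ on a leading eigenvector of $P_k$. Shifting a centered Gaussian variable does not decrease its absolute $q$th moment, so

$$
\mathsf E|D_t|^q\ge c_qM^{-q/2}\,\mathsf E\|P_t\|^{q/2}
$$

with $c_q>0$. Lemma 9(2) now gives all the divergence statements. ∎

**Proof of Theorem 3.** We use the same propositions with $h>0$. By (9) and the definition of $\epsilon_k$, each additional term is at most a constant, depending on $h$ and $M$, times $(1+\|P_t\|)^r\Gamma(t)^mw^{N_t}$. Here $w<1$, and $r,m$ are as before. These terms have exponentially decaying expectations by Lemma 9(1).

Now let $\lambda>\alpha$. The bound just proved for $q=1$ shows that $D_t$ is integrable. Given the sampling times and the sequence $(Z_k)$, both noise terms in the equation for $D_k$ are centered. Hence $\mathsf E_ND_k=\mathsf E_ND_k^0$, where

$$
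D_k^0=L(Q_{k-1})D_{k-1}^0,\qquad D_0^0=D_0.
$$

The estimate (11) holds for $D^0$ with $\zeta_k=0$. Using (7) and (9), we get

$$
|\mathsf E_ND_k|\le\|P_k\|^{1/2}z^{k/4}\pi_k^{1/2}\eta_0\le\eta_0\|P_k\|^{1/2}\Gamma_kz^{-k/2}.
$$

Lemma 9(1) with $(r,m)=(1/2,1)$ completes the proof. ∎

**Proof of (5).** The last flow has duration $s=t-\tau_{N_t}$, and (8) gives

$$
P_k-\mathsf E_NQ_k=e^{2As}(P_{k-1}-\mathsf E_NQ_{k-1})+W(s)/M.
$$

If $N_t\ge1$, then $P_{k-1}\le V/C^2$. By Proposition 6 and $e^{2As}P_{k-1}=\gamma_kP_k$, the right side is then at most

$$
\frac{5e^{2As}V/C^2+W(s)}M+h\pi_kP_k
$$

in absolute value. The last term has vanishing expectation by (9) and Lemma 9(1). The event $N_t=0$ contributes $O(e^{(2A-\lambda)t})$. Finally, $s$ is an exponential variable of rate $\lambda$ capped at $t$, so $\mathsf Ee^{2As}\to\lambda/(\lambda-2A)$ and $\mathsf EW(s)\to G^2/(\lambda-2A)$. ∎

## 5. Conclusions

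For controllable systems and particles drawn from the prior, the covariance bias is uniformly of order $1/M$ exactly when the system is detectable and $\lambda>2\alpha$. By Lemma 9, this is also the condition for the optimal filter to have bounded expected covariance, so the ensemble needs no faster sampling. To first order, the underestimation of the covariance equals the excess error of the mean.

Sections 4.1–4.4 hold for arbitrary fixed sampling times, so other sampling laws require only a replacement for Lemma 9. We have not determined the smallest admissible $M_0$, and we have not treated systems that are only stabilizable.

## A. Proof of Lemma 4

**Item 1.** For a flow, the inequality is an equality. For a jump, the difference between the two sides is

$$
(K(Y)-K(X))(CXC^\top+V)(K(Y)-K(X))^\top\succeq0.
$$

Thus $\Psi$ is a minimum of increasing affine maps, so it is increasing and concave. At a jump, $\Psi(X^{-1})^{-1}=X+C^\top V^{-1}C$. At a flow,

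$$
v^\top\Psi(X^{-1})^{-1}v=\min\{u^\top Xu+|w|^2:\ e^{As}u+W(s)^{1/2}w=v\},
$$

which is again increasing and concave in $X$.

**Item 2.** For a flow, $\Psi(aP)=P_k+(a-1)e^{As}Pe^{A^\top s}$. For a jump, $\Psi(aP)=a(P^{-1}+aC^\top V^{-1}C)^{-1}$. These formulas give both inequalities. Apply them with $a=\rho$ and $a=1/\rho$, and note that $1-\gamma_k+\gamma_k/\rho\ge1/\bar\rho$ by convexity of $x\mapsto1/x$.

**Item 3.** With $L=L(Q)$, the claim is equivalent to $\bar\rho\,LQL^\top\preceq\gamma_k\rho\,\Psi(Q)$. At a jump this holds because $\gamma_k=1$ and $\bar\rho=\rho$. At a flow, the definition of $\gamma_k$ gives $(1-\gamma_k)LPL^\top\preceq\gamma_kW(s)$. Hence

$$
(1-\gamma_k)LQL^\top\preceq\gamma_k\rho\,W(s).
$$

Adding $\gamma_k\rho\,LQL^\top$ to both sides proves the claim.

**Item 4.** Only jumps need a proof. We have $K(Q)\Sigma=QC^\top-K(Q)C(Q-P)C^\top$ and $K(P)\Sigma=PC^\top$. Subtracting gives the formula for $J(Q)$. Thus

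$$
\Psi(Q)^{-1/2}J(Q)=\big[\Psi(Q)^{-1/2}L(Q)Q^{1/2}\big]\big[Q^{-1/2}(Q-P)P^{-1/2}\big]\big[P^{1/2}C^\top\Sigma^{-1/2}\big].
$$

The outer factors have norm at most one. The middle factor is $T-(T^\top)^{-1}$ with $T=Q^{1/2}P^{-1/2}$, whose singular values lie in $[\rho^{-1/2},\rho^{1/2}]$. Its norm is therefore at most $\rho^{1/2}-\rho^{-1/2}$, which proves the bound.

Finally, $L(Q)=\Psi(Q)Q^{-1}$ and $\Psi(Q)-\Psi(P)=\Psi(Q)(P^{-1}-Q^{-1})\Psi(P)$. These give the last identity, which is classical. ∎

## B. Proof of Lemma 5

**A scalar estimate.** We start with an inequality of a type familiar from shrinkage estimation (cf. Casella and Hwang, 1982). Let $u\sim\mathcal N(\mu,\theta I_d)$ with $d\ge5$ and $(\mu,\theta)\ne(0,0)$. Then $\theta/|u|^2$ is stochastically dominated by $1/\chi_d^2$, and

$$
\mathsf E|u|^{-2}\le\frac1{|\mu|^2+(d-4)\theta}. \tag{15}
$$

Both claims are trivial for $\theta=0$, so by scaling let $\theta=1$. Then $|u|^2$ is chi-square with $d+2U$ degrees of freedom, where $U$ is Poisson with mean $|\mu|^2/2$. This gives the domination, and also

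$$
|\mu|^2\,\mathsf E|u|^{-2}=\mathsf E\frac{|\mu|^2}{d-2+2U}=\mathsf E\frac{2U}{d-4+2U}\le1-(d-4)\,\mathsf E|u|^{-2}.
$$

**Reduction.** The lemma is invariant under congruence and under right multiplication of $Z$ by an orthogonal matrix. We may therefore assume that $\bar Q=I$, $\Theta=\operatorname{diag}(\theta_i)$ with $\theta_i\in[0,1]$, and $Z=[\operatorname{diag}(\sqrt{1-\theta_i})\ \ 0]$. Then $MQ'=YY^\top$, where $Y$ has rows

$$
Y_i=\sqrt{M(1-\theta_i)}\,e_i+\sqrt{\theta_i}\,g_i
$$

and the $g_i$ are independent standard Gaussian vectors in $\mathbb R^{M-1}$. The determinant of the left $n\times n$ block is a nonzero polynomial in the $g_i$. Hence $Y$ has full rank almost surely.

Let $\Pi$ be the orthogonal projection onto the complement of the span of $Y_2,\dots,Y_n$. It has rank $d=M-n$ and is independent of $Y_1$, and $((YY^\top)^{-1})_{11}=|\Pi Y_1|^{-2}$. The same argument applies to every row, so

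$$
\theta_i((YY^\top)^{-1})_{ii}\ \text{ is stochastically dominated by }1/\chi^2_d. \tag{16}
$$

**Item 1.** Write rows $2,\dots,n$ of $Y$ as $[w\ \ Y']$, where $w$ is their first column. The vector $w$ is centered, has covariance $\operatorname{diag}(\theta_2,\dots,\theta_n)$, and is independent of $Y'$. The matrix $Y'$ has the same form as $Y$ with one row and one column fewer, so (16) holds for it with the same $d$. By the Sherman–Morrison formula,

$$
T:=|\Pi e_1|^{-2}=1+w^\top(Y'Y'^\top)^{-1}w,\qquad\text{so}\qquad\mathsf ET\le1+\frac{n-1}{d-2}=\frac1\kappa.
$$

For $n=1$ we simply have $T=1$. Since $d-4=M\sigma$, (15) gives

$$
\mathsf E[(Q'^{-1})_{11}\mid\Pi]\le\frac1{(1-\theta_1)/T+\sigma\theta_1}.
$$

The right side is increasing and concave in $T$. Its expectation is thus at most $1/(\kappa(1-\theta_1)+\sigma\theta_1)$, and the other diagonal entries are bounded in the same way. Changing the signs of row $i$ and column $i$ preserves the law of $Y$. Hence $\mathsf E[Q'^{-1}]$ is diagonal, which proves item 1.

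**Item 2.** The $(i,j)$ entry of $Q'-I$ is

$$
\frac{\sqrt{(1-\theta_i)\theta_j}\,g_{ji}+\sqrt{(1-\theta_j)\theta_i}\,g_{ij}}{\sqrt M}+\sqrt{\theta_i\theta_j}\Big(\frac{g_i\cdot g_j}M-I_{ij}\Big),
$$

which is $O(M^{-1/2})$ in $L^{2q}$. Moreover, $\rho(Q',I)-1\le\|Q'-I\|\max(1,\operatorname{tr}Q'^{-1})$. By the Cauchy–Schwarz inequality, it suffices to bound $\operatorname{tr}Q'^{-1}$ in $L^{2q}$.

Put $S=\sum_i|g_i|^2$. Then

$$
MI=MZZ^\top+M\Theta\preceq2YY^\top+(2S+M)\Theta,
$$

and therefore

$$
\operatorname{tr}Q'^{-1}\le2n+(2S+M)\sum_i\theta_i((YY^\top)^{-1})_{ii}.
$$

In $L^{4q}$, the factor $2S+M$ is $O(M)$. By (16), the sum is $O(1/M)$ in $L^{4q}$ for large $M$. A second application of the Cauchy–Schwarz inequality finishes the proof. ∎

## C. Bounds on Sampling Rate

We prove Lemma 9. The idea that irregular sampling prevents a loss of observability is central in Park and Sahai (2013). Here we also need to control the contraction factors jointly with $P_t$.

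Extend the Poisson process to the whole line. Let $t=t_0>t_1>t_2>\cdots$, where $t_1,t_2,\dots$ are its points before $t$. The gaps $s_i=t_{i-1}-t_i$ are i.i.d. exponential with rate $\lambda$. For $j\ge0$, *block $j$* consists of $s_{jn+1},\dots,s_{jn+n}$. It is *complete* if $t_{jn+n}>0$, in which case it accounts for $2n$ steps of the filter.

**Step 1: one block bounds the covariance.** We construct an almost surely finite function $\beta$ of the gaps in a block such that $\|P_{t_{jn+1}}\|\le\beta$ whenever block $j$ is complete. The function does not depend on $t$, $j$ or $\lambda$. It suffices to consider $j=0$.

Split $x=x^s+x^u$ along the spectral subspaces of $A$ for eigenvalues with negative and nonnegative real parts. Let $\mathcal U$ be the second subspace and $\Pi_u$ the spectral projection onto it. The covariance of $x_t^s$ is bounded in $t$, which settles the case $\mathcal U=\{0\}$.

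Otherwise, put $u_i=t_1-t_i$ and consider

$$
\mathcal O:\mathcal U\ni v\mapsto(Ce^{-Au_i}v)_{i=1}^n.
$$

By detectability, for nonzero $v\in\mathcal U$ the analytic function $u\mapsto Ce^{-Au}v$ is not identically zero. Its zeros are therefore isolated. In particular, $C$ does not vanish on $\mathcal U$, so the first component of $\mathcal O$ has a kernel of dimension at most $n-1$. Each further $u_i$ has a density given the earlier ones, so it almost surely lowers the dimension of a nonzero kernel. Thus $\mathcal O$ is almost surely injective.

The observations of the block satisfy

$$
y_{t_i}=Ce^{-Au_i}x^u_{t_1}+\varepsilon_i,\qquad\varepsilon_i=Cx_{t_i}^s+\nu_{t_i}-C\int_{t_i}^{t_1}e^{A(t_i-u)}\Pi_uG\,d\omega_u.
$$

Given the sampling times, the covariance of $\varepsilon$ is bounded by a function of $u_n$ alone. Let $\mathcal O^\dagger$ be the Moore–Penrose left inverse of $\mathcal O$. The estimator $\mathcal O^\dagger(y-\mathsf E_N\varepsilon)+\mathsf E_Nx_{t_1}^s$ of $x_{t_1}$ has error

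$$
\mathcal O^\dagger(\varepsilon-\mathsf E_N\varepsilon)-(x^s_{t_1}-\mathsf E_Nx^s_{t_1}).
$$

Its conditional mean square is bounded by an almost surely finite function $\beta$ of the gaps. By optimality of the Kalman filter, $\operatorname{tr}P_{t_1}\le\beta$.

**Step 2: good blocks.** Call block $j$ *$R$-good* if $\beta\le R$ and $1/R\le s_{jn+1}\le R$. These events are independent, and their common probability tends to one as $R\to\infty$. The convergence is uniform for $\lambda\in[\lambda_1,\lambda_2]\subset(0,\infty)$, because $\lambda e^{-\lambda s}\le\lambda_2e^{-\lambda_1s}$.

Consider a flow that starts from a covariance of norm at most $R$ and has duration in $[1/R,R]$. Its final covariance is bounded in terms of $R$, and $W(s)\succeq W(1/R)\succ0$. Its contraction factor is therefore at most some $\gamma_*(R)<1$. Every complete $R$-good block contains such a flow.

Choose $R_0$ so that a block is $R_0$-good with probability at least $1/2$. Put $\vartheta_j=\gamma_*(R_0)^{1/4}$ if block $j$ is $R_0$-good, and $\vartheta_j=1$ otherwise. Choose $z>1$ with

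$$
z^{2nm}\,\frac{1+\gamma_*(R_0)^{m/4}}2<1. \tag{17}
$$

This choice does not involve $r$ and is locally uniform in $\lambda$.

**Step 3: proof of item 1.** Since $\lambda>2r\alpha$, there is $b>\max(2\alpha,0)$ with $rb<\lambda$. A flow of duration at most $s$ multiplies $1+\|P\|$ by at most $\varphi(s):=c_1e^{bs}$, for some $c_1\ge1$. Jumps do not increase $P$. The variables

$$
U_j=z^{2nm}\prod_{i=jn+1}^{jn+n}\varphi(s_i)^r
$$

are i.i.d. and integrable. By dominated convergence, we can choose $R$ so that

$$
p:=\mathsf E\big[U_0\mathbf 1\{\text{block }0\text{ is not }R\text{-good}\}\big]<1.
$$

Let $j_*$ be the index of the first $R$-good block. Propagate the covariance from $t_{j_*n+1}$ if this block is complete, and from time zero if it is not. In both cases,

$$
1+\|P_t\|\le(1+R+\|P_0\|)\prod_{i\le(j_*+1)n}\varphi(s_i).
$$

The last $l$ steps of the filter contain the first $\lfloor l/(2n)\rfloor$ blocks, all of them complete. Discarding the contraction in blocks $0,\dots,j_*$ gives

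$$
\Gamma(t)\le z^{2n(j_*+2)}\,\Gamma^*,\qquad\Gamma^*:=\sup_{j\ge0}z^{2nj}\prod_{i=1}^j\vartheta_{j_*+i}.
$$

Since $j_*$ is a stopping index for the i.i.d. blocks, $\Gamma^*$ is independent of $j_*$ and of blocks $0,\dots,j_*$. By (17),

$$
\mathsf E(\Gamma^*)^m\le\sum_{j\ge0}(z^{2nm}\mathsf E\vartheta_0^m)^j<\infty.
$$

Therefore, uniformly in $t$,

$$
\mathsf E\big[(1+\|P_t\|)^r\Gamma(t)^m\big]\le c\,\mathsf E\prod_{j=0}^{j_*}U_j\le c\,\mathsf EU_0\sum_{j\ge0}p^j<\infty.
$$

For the statement with $w^{N_t}$, decrease $z$ so that (17) also holds with $2m$ in place of $m$. Choose $a\in(1,2]$ with $\lambda>2ar\alpha$, and let $a'$ be its conjugate exponent. The claim follows from Hölder's inequality, the bound just proved for $(ar,2m)$, and $\mathsf Ew^{a'N_t}=e^{-\lambda t(1-w^{a'})}$.

**Step 4: proof of item 2.** Suppose first that $\lambda\le2r\alpha$. We have $P_t\succeq W(\min(t,s_1))$. For $s\ge1$, also $W(s)\succeq e^{A(s-1)}W(1)e^{A^\top(s-1)}$, so $\|W(s)\|\ge c_2e^{2\alpha s}$ with $c_2>0$. By monotone convergence,

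$$
\liminf_{t\to\infty}\mathsf E\|P_t\|^r\ge\int_0^\infty\lambda e^{-\lambda s}\|W(s)\|^r\,ds=\infty.
$$

Suppose next that $Av=\mu v$ and $Cv=0$, with $|v|=1$ and $\operatorname{Re}\mu\ge0$. Put $F_t=v^*P_t^{-1}v$. Jumps leave $F_t$ unchanged. A flow multiplies it by at most its contraction factor, because $e^{A^\top s}P_k^{-1}e^{As}\preceq\gamma_kP_{k-1}^{-1}$ and $|e^{\mu s}|\ge1$. This applies to every interval without samples, so $F_t$ is nonincreasing.

For $R\ge1$, consider the event that $\|P_t\|\le R$ and no sample arrives in $(t,t+1]$. On this event $F_t\ge1/R$, so

$$
\mathsf EF_t-\mathsf EF_{t+1}\ge\frac{1-\gamma_*(R)}R\,e^{-\lambda}\,\mathsf P(\|P_t\|\le R).
$$

The left side tends to zero. Hence $\|P_t\|\to\infty$ in probability, and $\mathsf E\|P_t\|^r\to\infty$. ∎

## D. The Constant in the Scalar Bound

We show that (1) can fail, and that the factor $5$ in (5) cannot be replaced by $1$. Take

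$$
A=0,\qquad C=V=\lambda=1,\qquad M=2,\qquad G^2=P_0=Q_0^M=g\ge1.
$$

The definition in Tanwani and Yufereva (2024) gives $\bar\gamma=(1+g/2)^{-2}$. The right side of (1) is then $(g+1)/2+O(g^{-3})$ as $g\to\infty$.

The event $N_t<2$ makes a vanishing contribution as $t\to\infty$, so assume $N_t\ge2$. Let $\tau$ be the last sampling time and $s=s_2$ the preceding gap, in the notation of Appendix C. Then $P_\tau\ge1-1/(1+gs)$, and $\mathsf E[1/(1+gs)]=O(g^{-1}\log g)$.

By (8), a jump from the value $Q^-$ has conditional mean

$$
\tfrac12-\tfrac12(1+Q^-)^{-2}.
$$

By (6), the value just before the last jump is $Q^-=(Z+\sqrt{gs/2}\,\zeta)^2$. Here $Z^2$ is the empirical variance after the preceding jump, and $\zeta$ is an independent standard Gaussian variable. The displayed formula gives $\mathsf E_NZ^2\le1/2$, so $|Z|\le1$ with conditional probability at least $1/2$.

Restricting to $s\in[1,2]$, we see that for large $t$ the event $Q^-\le1$ has probability at least $c_3g^{-1/2}$, with $c_3>0$ absolute. The last flow adds $g(t-\tau)/2$ to the conditional bias, and $\mathsf E(t-\tau)\to1$. Altogether,

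$$
\liminf_{t\to\infty}\big(\mathsf EP_t-\mathsf EQ_t^M\big)\ge\frac{g+1}2+\frac{c_3}{8\sqrt g}-O\Big(\frac{\log g}g\Big).
$$

For large $g$, this exceeds the right side of (1).
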